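\documentclass[10pt]{amsart}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Series for generalized Linnik densities]{A short proof of the series representations of multivariate generalized Linnik densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the probability density on $\mathbb{R}^n$ with characteristic function
\[
(1+\Vert\boldsymbol{t}\Vert^{\alpha})^{-\nu},\qquad \alpha\in(0,2],\ \nu>0.
\]
Using a Mellin--Barnes integral, Lim and Teo found its asymptotic expansion at the origin and proved that suitably grouped partial sums converge to it away from the origin. They deduced a representation by entire functions when $\alpha$ is rational, and when $\nu$ is rational and $\alpha$ is irrational but not a Liouville number. We prove these results without contour integration. Cutting a normal mixture into three integrals gives an absolutely convergent double series, and one estimate of its tail yields both the expansion and its convergence. The proof also gives the exact radii of convergence of the power series involved. For every $\nu>0$, the two principal series have radius zero for a dense $G_\delta$ set of $\alpha\in(0,2)$.
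\end{abstract}
\maketitle

\section{Introduction}

The distributions with characteristic function $1/(1+|t|^{\alpha})$, $0<\alpha\le 2$, go back to Linnik's work of 1953 \cite{Lin}, and their multivariate versions were considered by Anderson \cite{And}. Kotz, Ostrovskii and Hayfavi \cite{KOH} expanded the univariate densities in series and discovered that their analytic structure depends on the arithmetic of $\alpha$. Their analysis was carried over to several variables by Ostrovskii \cite{Ost}, to asymmetric laws by Erdo\u{g}an \cite{Erd}, and to arbitrary positive powers of the univariate characteristic function by Erdo\u{g}an and Ostrovskii \cite{EO}. Lim and Teo \cite{LT} then treated
\begin{equation}\label{eq:phi}
\varphi_{\alpha,\nu,n}(\boldsymbol{t})=\frac{1}{(1+\Vert\boldsymbol{t}\Vert^{\alpha})^{\nu}},\qquad \alpha\in(0,2],\ \nu>0,\ \boldsymbol{t}\in\mathbb{R}^n .
\end{equation}
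We write the corresponding density as $q_{\alpha,\nu,n}(\Vert\mathbf{x}\Vert)$, with $q_{\alpha,\nu,n}$ continuous on $(0,\infty)$. It is also of interest in spatial statistics, being the spectral density of the generalized Cauchy covariance of Gneiting and Schlather \cite{GS}.

The main result of \cite{LT} describes $q_{\alpha,\nu,n}(r)$ by series in $r$. It has four parts, which are Propositions 3.9 and 4.1--4.6 in the arXiv version of that paper.
\begin{itemize}
\item[(A)] As $r\to0$, there is an explicit asymptotic expansion in the powers $r^{\alpha(\nu+l)-n}$ and $r^{2j}$, with a logarithm wherever two exponents coincide.
\item[(B)] The partial sums, with both families of exponents cut off at a suitable common level, converge to $q_{\alpha,\nu,n}(r)$ locally uniformly on $(0,\infty)$.
\item[(C)] The expansion splits into power series defining entire functions if $\alpha$ is rational, or if $\nu$ is rational and $\alpha$ is irrational but not a Liouville number.
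\item[(D)] For rational $\nu$, the two series belonging to the two families of exponents both diverge for a dense set of $\alpha$.
\end{itemize}
The proof in \cite{LT} converts a Bessel function integral from \cite{LT2} into a Mellin--Barnes integral and moves the contour between two sequences of poles. Part (B) requires estimates of gamma functions on vertical lines, uniform as the lines move to infinity. Part (C) is proved case by case, and (D) by an explicit lacunary construction. Later, the density was written as a Fox $H$-function in \cite{LWG}. A brief residue calculation appears in \cite[Theorem 2.1]{FPBK}, but it does not estimate the remainder or treat coinciding and nearby poles. In view of (D), the two series stated there cannot be summed separately for all parameters.

The purpose of this paper is to give a simpler proof of (A)--(D). We write the density as a normal mixture, cut the integral at $r^2/4$ and at $1$, and integrate power series term by term. The middle piece produces quotients $(z^{j}-z^{\kappa})/(\kappa-j)$, where $z=r^2/4$, and these remain bounded as $\kappa\to j$. Nearby exponents therefore need no special treatment. A single inequality, Proposition \ref{pro:main}, gives both (A) and (B); see Corollary \ref{cor:zero} and Proposition \ref{pro:conv}. The same computation shows that each coefficient contains at most one small denominator. This leads to a formula for the radii of convergence (Proposition \ref{pro:radius}), from which we read off (C) and, for every $\nu>0$, (D) (Propositions \ref{pro:entire} and \ref{pro:div}). The tools are Bernstein's theorem, uniqueness of Laplace transforms and of analytic continuation, basic properties of the gamma function and, for (D), Baire's theorem. For completeness we also derive the Bessel and Mellin--Barnes representations and the large-$r$ expansion of \cite{LT}. They are not used in the proof of (A)--(D).

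The individual devices are known. The normal mixture is discussed by Korolev, Gorshenin and Zeifman \cite{KGZ} and, in several variables, by Korolev and Zeifman \cite{KZ}. The series for the mixing density is a function of Prabhakar \cite{Pra}. Splitting the range of integration is a standard method in asymptotics \cite[Chapter 3]{Hin}, and Wong \cite{Wong} and L\'opez \cite{Lop} have given general methods for expanding Mellin convolutions without moving contours. Gutleb \cite{Gut} groups nearby poles into divided differences in order to evaluate Meijer $G$-functions. Our contribution is the proof of (A)--(D) through the double series \eqref{eq:double} and its tail estimate, together with the formula for the radii.

\section{The generalized Linnik distribution as a normal mixture}

Unless stated otherwise, $\alpha\in(0,2]$, $\nu>0$ and the integer $n\ge1$ are arbitrary. The indices $j,l$ run over $\mathbb{N}_0=\{0,1,2,\dots\}$. We put
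\[
\beta=\frac{\alpha}{2},\qquad h=\frac n2,\qquad z=\frac{r^2}{4},\qquad Q(z)=(4\pi)^{h}q_{\alpha,\nu,n}(r),
\]
and
\[
\kappa_l=\beta(\nu+l)-h,\qquad e_j=\frac{(-1)^j}{j!},\qquad
c_l=\frac{\binom{-\nu}{l}}{\Gamma(\kappa_l+h)}=\frac{e_l\,\Gamma(\nu+l)}{\Gamma(\nu)\Gamma(\kappa_l+h)} .
\]
Since $\bigl|\binom{-\nu}{l}\bigr|\sim l^{\nu-1}/\Gamma(\nu)$, the series $\sum_l|c_l|z^{\kappa_l}$ converges locally uniformly for $z>0$.

\begin{proposition}\label{pro:mix}
The function $m(s)=\sum_l c_ls^{\kappa_l+h-1}$ is a probability density on $(0,\infty)$ with Laplace transform $\Phi(\lambda)=(1+\lambda^{\beta})^{-\nu}$, and
\begin{equation}\label{eq:mix}
Q(z)=\int_0^\infty e^{-z/s}s^{-h}m(s)\,ds,\qquad z>0 .
\end{equation}
\end{proposition}

\begin{proof}
The function $(1+x)^{-\nu}$ is completely monotonic, and $\lambda^\beta$ is positive with completely monotonic derivative. Hence their composition $\Phi$ is completely monotonic. As $\Phi(0)=1$, Bernstein's theorem makes $\Phi$ the Laplace transform of a probability measure on $[0,\infty)$; see \cite[XIII.4]{Fel} for both facts. For $\lambda>1$, termwise integration gives
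\[
\int_0^\infty e^{-\lambda s}m(s)\,ds=\sum_l\binom{-\nu}{l}\lambda^{-\beta(\nu+l)}=\Phi(\lambda),
\]
and it is justified because this series converges absolutely. By uniqueness of Laplace transforms, the measure is $m(s)\,ds$. Finally, the normal density $(4\pi s)^{-h}e^{-\Vert\mathbf{x}\Vert^2/(4s)}$ has characteristic function $e^{-s\Vert\boldsymbol{t}\Vert^2}$. Its mixture against $m$ is continuous for $\mathbf{x}\neq\mathbf{0}$ and has characteristic function $\Phi(\Vert\boldsymbol{t}\Vert^2)$, which is \eqref{eq:phi}.
\end{proof}

The next lemma will identify the coefficients of the expansion. Define
\begin{equation}\label{eq:G}
G(w)=\frac{\Gamma\bigl(\frac{h+w}{\beta}\bigr)\,\Gamma\bigl(\nu-\frac{h+w}{\beta}\bigr)}{\beta\,\Gamma(\nu)\,\Gamma(h+w)}
\end{equation}
and
\[
\gamma(w)=\int_1^\infty e^{-y}y^{-w-1}dy,\qquad g(w)=\int_1^\infty s^{-h-w}m(s)\,ds .
\]
Both $\gamma$ and $g$ are holomorphic for $\operatorname{Re}w>-h$, and
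\begin{equation}\label{eq:bounded}
0<\gamma(\kappa_l)\le\gamma(\kappa_0),\qquad 0\le g(j)\le1 .
\end{equation}

\begin{lemma}\label{lem:pf}
As meromorphic functions on $\operatorname{Re}w>-h$,
\begin{equation}\label{eq:pf}
\Gamma(-w)=\gamma(w)+\sum_j\frac{e_j}{j-w},\qquad G(w)=g(w)+\sum_l\frac{c_l}{\kappa_l-w}.
\end{equation}
\end{lemma}

\begin{proof}
For $w<0$ we have $\Gamma(-w)=\int_0^\infty e^{-y}y^{-w-1}dy$. For $-h<w<\kappa_0$, Tonelli's theorem and Euler's beta integral give
\begin{equation}\label{eq:moment}
\int_0^\infty s^{-h-w}m(s)\,ds=\frac{1}{\Gamma(h+w)}\int_0^\infty\lambda^{h+w-1}\Phi(\lambda)\,d\lambda=G(w).
\end{equation}
Integrating the series of $e^{-y}$ and of $m(s)$ term by term over $(0,1)$ proves \eqref{eq:pf} for these values of $w$. The sums in \eqref{eq:pf} converge locally uniformly away from their poles, so the identities extend by analytic continuation.
\end{proof}

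The first identity in \eqref{eq:pf} is Prym's classical decomposition of the gamma function. We note in passing that \eqref{eq:mix} and \eqref{eq:moment} give $\int_0^\infty z^{-w-1}Q(z)\,dz=\Gamma(-w)G(w)$ for $-h<\operatorname{Re}w<\min\{0,\kappa_0\}$. On a vertical line in this strip $G(w)$ is bounded and $\Gamma(-w)$ is integrable. Mellin inversion along that line therefore yields $Q(z)=\frac1{2\pi i}\int\Gamma(-w)G(w)z^w\,dw$, which is \cite[Proposition 3.8]{LT} after an affine change of variable.

\section{Asymptotic expansions of $q_{\alpha,\nu,n}(r)$}

\subsection{$r\to\infty$}
Nothing later depends on this subsection. When $\alpha=2$, we have $m(s)=s^{\nu-1}e^{-s}/\Gamma(\nu)$. The standard integral
\begin{equation}\label{eq:K}
\int_0^\infty s^{\mu-1}e^{-z/s-ys}ds=2(z/y)^{\mu/2}K_\mu(2\sqrt{zy}),\qquad y,z>0,
\end{equation}
then gives $Q(z)=2(r/2)^{\nu-h}K_{\nu-h}(r)/\Gamma(\nu)$, and the large-$r$ expansion is the classical one of the Bessel function $K_\mu$ \cite[\S10.40]{NIST}. For $\alpha<2$ we use the Taylor argument of \cite[Proposition 3.4]{LT} and obtain the same error bound.

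\begin{proposition}\label{pro:infty}
Let $\alpha\in(0,2)$ and $M_k(z)=\Gamma(1+\beta k)\Gamma(h+\beta k)z^{-h-\beta k}$. For all $N\ge1$ and $z>0$,
\[
\left|Q(z)+\frac1\pi\sum_{k=1}^{N-1}\binom{-\nu}{k}\sin(\pi\beta k)M_k(z)\right|
\le\left|\binom{-\nu}{N}\right|\frac{M_N(z)}{\pi(\sin\pi\beta)^{\nu+N}} .
\]
\end{proposition}

\begin{proof}
Let $\sigma(y)=-\pi^{-1}\operatorname{Im}\,(1+e^{i\pi\beta}y^\beta)^{-\nu}$. Since $|1+e^{i\pi\beta}x|\ge\sin\pi\beta$ for real $x$, Taylor's formula in $x=y^\beta$ gives
\begin{equation}\label{eq:taylor}
\left|\sigma(y)+\frac1\pi\sum_{k=1}^{N-1}\binom{-\nu}{k}\sin(\pi\beta k)y^{\beta k}\right|
\le\left|\binom{-\nu}{N}\right|\frac{y^{\beta N}}{\pi(\sin\pi\beta)^{\nu+N}} .
\end{equation}
The function $\Phi$ is bounded and holomorphic off $(-\infty,0]$, is continuous up to each side of this cut, and is $O(|\lambda|^{-\beta\nu})$ at infinity. Cauchy's formula thus gives $\Phi(\lambda)=\int_0^\infty\sigma(y)(\lambda+y)^{-1}dy$ for $\lambda>0$. By uniqueness of Laplace transforms, $m(s)=\int_0^\infty e^{-sy}\sigma(y)\,dy$. Hence
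\begin{equation}\label{eq:bessel}
Q(z)=\int_0^\infty W(z,y)\sigma(y)\,dy,\qquad W(z,y)=\int_0^\infty s^{-h}e^{-z/s-ys}ds>0 .
\end{equation}
Integrating first in $y$ shows that $\int_0^\infty W(z,y)y^{\beta k}dy=M_k(z)$. Together with the case $N=1$ of \eqref{eq:taylor}, this justifies the interchange of integrals in \eqref{eq:bessel}. It remains to integrate \eqref{eq:taylor} against $W(z,y)\,dy$.
\end{proof}

By \eqref{eq:K}, formula \eqref{eq:bessel} is the Bessel function representation of \cite{LT2}.

\subsection{$r\to0$}
We return to $\alpha\in(0,2]$. The rest of the paper is based on the following identity.

\begin{lemma}\label{lem:double}
For every $z>0$,
\begin{equation}\label{eq:double}
Q(z)=\sum_lc_l\gamma(\kappa_l)z^{\kappa_l}+\sum_{l,j}c_le_jD_{lj}(z)+\sum_je_jg(j)z^j,
\end{equation}
where
\[
D_{lj}(z)=z^j\int_z^1s^{\kappa_l-j}\,\frac{ds}{s}=
\begin{cases}\dfrac{z^j-z^{\kappa_l}}{\kappa_l-j},&\kappa_l\ne j,\\[2ex] -z^j\log z,&\kappa_l=j.\end{cases}
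\]
All three series converge absolutely, and
\begin{equation}\label{eq:D}
|D_{lj}(z)|\le|\log z|\,(z^{\kappa_l}+z^j).
\end{equation}
\end{lemma}

\begin{proof}
The monotonic function $s\mapsto z^js^{\kappa_l-j}$ equals $z^{\kappa_l}$ at $s=z$ and $z^j$ at $s=1$, which proves \eqref{eq:D}. Absolute convergence follows from \eqref{eq:bounded} and \eqref{eq:D}.

Write the integral \eqref{eq:mix} as $\int_0^z+\int_z^1+\int_1^\infty$, where $\int_z^1=-\int_1^z$ if $z>1$. Its integrand is the product of
\[
s^{-h}m(s)=\sum_lc_ls^{\kappa_l-1}\qquad\text{and}\qquad e^{-z/s}=\sum_je_jz^js^{-j}.
\]
In the first integral expand the first factor and substitute $y=z/s$. In the middle integral expand both factors, and in the last expand the second factor. This gives the three series in \eqref{eq:double}. Each term being integrated has constant sign, so their absolute convergence justifies termwise integration.
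\end{proof}

Call $(l,j)$ a \emph{resonant pair} if $\kappa_l=j$, and let $\mathcal{R}$ be the set of such pairs. Collecting terms in \eqref{eq:double}, we find that $z^{\kappa_l}$ and $z^j$ occur with the coefficients
\begin{equation}\label{eq:ab}
a_l=c_l\Biggl(\gamma(\kappa_l)+\sum_{j:\,j\ne\kappa_l}\frac{e_j}{j-\kappa_l}\Biggr),\qquad
b_j=e_j\Biggl(g(j)+\sum_{l:\,\kappa_l\ne j}\frac{c_l}{\kappa_l-j}\Biggr).
\end{equation}
Each of these sums converges absolutely. For a resonant pair the two coefficients add, and there is the further term $-c_le_jz^j\log z$.

\begin{lemma}\label{lem:coeff}
If $l$ is not the first entry of a resonant pair, then $a_l=c_l\Gamma(-\kappa_l)$. If $j$ is not the second entry of one, then $b_j=e_jG(j)$. If $(l,j)\in\mathcal{R}$, then $a_l+b_j=c_le_j\Psi_{lj}$, where $\psi=\Gamma'/\Gamma$ and
\[
\Psi_{lj}=\psi(j+1)+\psi(h+j)+\frac{\psi(l+1)-\psi(\nu+l)}{\beta}.
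\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pf}, the brackets in \eqref{eq:ab} are the constant terms of the Laurent series of $\Gamma(-w)$ at $w=\kappa_l$ and of $G(w)$ at $w=j$. This proves the first two assertions. For the third, use
\[
\Gamma(-j-\varepsilon)=e_j\Bigl(-\frac1\varepsilon+\psi(j+1)+O(\varepsilon)\Bigr).
\]
When $\kappa_l=j$, this gives $a_l=c_le_j\psi(j+1)$. Applied with $l$ and $\varepsilon/\beta$ in place of $j$ and $\varepsilon$, it also gives
\begin{align*}
G(j+\varepsilon)&=\frac{\Gamma(\nu+l+\varepsilon/\beta)\,\Gamma(-l-\varepsilon/\beta)}{\beta\,\Gamma(\nu)\,\Gamma(h+j+\varepsilon)}\\
&=c_l\Bigl(-\frac1\varepsilon+\psi(h+j)+\frac{\psi(l+1)-\psi(\nu+l)}{\beta}+O(\varepsilon)\Bigr),
\end{align*}
whose constant term is $b_j/e_j$.
\end{proof}

For $N\ge1$ let
\[
T_N=\frac{\kappa_{N-1}+\kappa_N}{2}=\frac{\alpha(\nu+N-\frac12)-n}{2}
\]
and
\begin{equation}\label{eq:SN}
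\begin{split}
S_N(z)={}&\sideset{}{'}\sum_{l<N}c_l\Gamma(-\kappa_l)z^{\kappa_l}+\sideset{}{'}\sum_{j\le T_N}e_jG(j)z^j\\
&+\sum_{(l,j)\in\mathcal{R},\ l<N}c_le_j(\Psi_{lj}-\log z)z^j .
\end{split}
\end{equation}
Here and below, a prime means that the values of $l$, respectively $j$, which occur in resonant pairs are omitted. The function $(4\pi)^{-h}S_N(r^2/4)$ is, term for term, the partial sum $S_{\alpha,\nu,n;N}(r)$ of \cite[Proposition 3.9]{LT}.

\begin{proposition}\label{pro:main}
There is a constant $C=C(\alpha,\nu,n)$ such that, for all $N\ge1$ and all $z>0$,
\begin{equation}\label{eq:main}
|Q(z)-S_N(z)|\le C\,(1+|\log z|)\Biggl(\sum_{l\ge N}|c_l|z^{\kappa_l}+\sum_{j>T_N}\frac{z^j}{j!}\Biggr).
\end{equation}
\end{proposition}

\begin{proof}
Remove from \eqref{eq:double} every occurrence of $z^{\kappa_l}$, $z^j$ or $z^j\log z$ whose exponent is at most $T_N$. Only finitely many exponents are involved. By \eqref{eq:ab} and Lemma \ref{lem:coeff}, the removed terms are absolutely summable, with sum $S_N(z)$.

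Consider what is left of $D_{lj}(z)$. If both $\kappa_l$ and $j$ are at most $T_N$, nothing is left. If both exceed $T_N$, all of $D_{lj}(z)$ is left, and \eqref{eq:D} applies. Otherwise one of the two powers is left and $T_N$ lies between the two exponents, so that the denominator satisfies
\[
|\kappa_l-j|\ge|\kappa_l-T_N|\ge\beta/2 .
\]
In all cases, what is left has modulus at most
\[
\Bigl(\frac2\beta+|\log z|\Bigr)\bigl(z^{\kappa_l}\mathbf{1}_{\{l\ge N\}}+z^j\mathbf{1}_{\{j>T_N\}}\bigr).
\]
Multiply by $|c_le_j|$ and sum over $l$ and $j$. Since $\sum_l|c_l|$ and $\sum_j|e_j|$ are finite, we get a bound of the form \eqref{eq:main}. The remaining terms of the two single series in \eqref{eq:double} satisfy such a bound by \eqref{eq:bounded}.
\end{proof}

The smallest exponent on the right of \eqref{eq:main} is strictly larger than $T_N$. Fixing $N$ and letting $z\to0$, we obtain (A).

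\begin{corollary}\label{cor:zero}
For each $N\ge1$, as $r\to0$,
\[
q_{\alpha,\nu,n}(r)=(4\pi)^{-n/2}S_N(r^2/4)+o\bigl(r^{\alpha(\nu+N-\frac12)-n}\bigr).
\]
In particular, as $z\to0$:

\noindent I. If $\alpha\nu<n$, then $Q(z)\sim\Gamma(-\kappa_0)z^{\kappa_0}/\Gamma(\beta\nu)$.

\noindent II. If $\alpha\nu>n$, then $Q(z)\to G(0)$.

\noindent III. If $\alpha\nu=n$, then $Q(z)=(\Psi_{00}-\log z)/\Gamma(h)+o(1)$.
\end{corollary}

The remainder stated in \cite{LT} is the slightly larger $O(r^{\alpha(\nu+N-3/4)-n})$. We close the section by determining when logarithms occur.

\begin{proposition}\label{pro:res}
I. If $\alpha$ is irrational, then $\mathcal{R}$ has at most one element, and it is empty when $\nu$ is rational.

\noindent II. If $\alpha/2=u/v$ with coprime positive integers $u,v$, then $\mathcal{R}$ is nonempty if and only if $u\nu-vn/2\in\mathbb{Z}$. In that case $\nu$ is rational and $\mathcal{R}=\{(l_0+vk,\,j_0+uk):k\in\mathbb{N}_0\}$, where $(l_0,j_0)$ is the smallest resonant pair.
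\end{proposition}

\begin{proof}
One resonant pair gives $\alpha=(n+2j)/(\nu+l)$, and two give $\beta=(j-j')/(l-l')$. This proves I. In II, the equation $\kappa_l=j$ reads $vj-ul=u\nu-vn/2$. It has integer solutions exactly when the right side is an integer. The solutions $(l,j)$ then form one progression with step $(v,u)$, and they are nonnegative from some point on.
\end{proof}

\section{Representation of $q_{\alpha,\nu,n}(r)$ by entire functions}

Letting $N\to\infty$ in Proposition \ref{pro:main} gives (B).

\begin{proposition}\label{pro:conv}
As $N\to\infty$, $(4\pi)^{-n/2}S_N(r^2/4)$ tends to $q_{\alpha,\nu,n}(r)$, uniformly on compact subsets of $(0,\infty)$.
\end{proposition}

\begin{proof}
The two sums in \eqref{eq:main} are tails of locally uniformly convergent series.
\end{proof}

To decide whether the parts of \eqref{eq:SN} converge separately, introduce the power series
\begin{align*}
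A_1(\zeta)&=\sideset{}{'}\sum_{l}c_l\Gamma(-\kappa_l)\zeta^l,& A_2(\zeta)&=\sideset{}{'}\sum_{j}e_jG(j)\zeta^j,\\
A_3(\zeta)&=\sum_{(l,j)\in\mathcal{R}}c_le_j\Psi_{lj}\zeta^j,& A_4(\zeta)&=\sum_{(l,j)\in\mathcal{R}}c_le_j\zeta^j,
\end{align*}
and the quantities
\[
\delta_j=\min\{|\kappa_l-j|:l\in\mathbb{N}_0,\ \kappa_l\ne j\},\qquad
\rho=\liminf_{j\to\infty}\bigl((j!)^2\delta_j\bigr)^{1/j}\in[0,\infty].
\]

\begin{proposition}\label{pro:radius}
The series $A_1$ and $A_2$ have radii of convergence $\rho^\beta$ and $\rho$ respectively, while $A_3$ and $A_4$ are always entire. For $0<z=r^2/4<\rho$,
\begin{equation}\label{eq:rep}
q_{\alpha,\nu,n}(r)=\frac{1}{(4\pi)^{n/2}}\Bigl\{z^{\kappa_0}A_1(z^\beta)+A_2(z)+A_3(z)-A_4(z)\log z\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Call $(l,j)$ a \emph{close pair} if $0<|\kappa_l-j|<\beta/2$. The $\kappa_l$ are spaced $\beta\le1$ apart, so each $l$ and each $j$ occurs in at most one pair that is close or resonant. In \eqref{eq:ab}, every denominator not coming from a close pair has modulus at least $\beta/2$. By \eqref{eq:bounded}, it follows that $a_l=O(|c_l|)$ and $b_j=O(1/j!)$ for indices in no close pair, whereas for a close pair
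\[
a_l=-\frac{c_le_j}{\kappa_l-j}+O(|c_l|),\qquad b_j=\frac{c_le_j}{\kappa_l-j}+O(1/j!),\qquad |\kappa_l-j|=\delta_j .
\]
The $O$-terms, multiplied by $z^{\kappa_l}$ and $z^j$ respectively, are absolutely summable for every $z>0$. In particular $A_3(z)=\sum_{\mathcal{R}}(a_lz^{\kappa_l}+b_jz^j)$ defines an entire function. So does $A_4$, because the $c_l$ are bounded.

For fixed $z>0$, the ratio $z^{\kappa_l}/z^j$ lies between two positive constants on close pairs. Hence each of $A_1(z^\beta)$ and $A_2(z)$ converges absolutely if and only if
\begin{equation}\label{eq:close}
\sum_{(l,j)\ \mathrm{close}}\frac{|c_l|}{j!\,\delta_j}\,z^j<\infty .
\end{equation}
On close pairs $l\sim j/\beta$ and $\kappa_l+h=j+O(1)$, so the definition of $c_l$ gives $|c_l|=j^{O(1)}/j!$. Here $j^{O(1)}$ denotes a factor lying between two fixed powers of $j$ for large $j$. By the Cauchy--Hadamard formula, the radius of convergence of \eqref{eq:close} is the lower limit of $((j!)^2\delta_j)^{1/j}$ along close pairs, or $\infty$ if there are only finitely many. This equals $\rho$, since every other $j$ has $\delta_j\ge\beta/2$ and $(j!)^{2/j}\to\infty$.

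For $0<z<\rho$ all four series converge, and \eqref{eq:rep} follows from Proposition \ref{pro:conv}.
\end{proof}

Thus all four series are entire if and only if $\rho=\infty$. We now deduce (C). An irrational number $\alpha$ fails to be a Liouville number exactly when there are $c,K>0$ such that
\begin{equation}\label{eq:dioph}
|k\alpha-k'|\ge c\,k^{-K}\qquad\text{for all integers $k\ge1$ and $k'$.}
\end{equation}

\begin{proposition}\label{pro:entire}
Let $\alpha\in(0,2]$ and $\nu>0$, and assume one of the following.

\noindent I. $\alpha$ is rational.

\noindent II. $\nu$ is rational, and $\alpha$ is irrational but not a Liouville number.

\noindent Then $A_1,\dots,A_4$ are entire and \eqref{eq:rep} holds for all $r>0$. If $\alpha/2=u/v$ in lowest terms and $u\nu-vn/2\in\mathbb{Z}$, then each of $A_3(z)$ and $A_4(z)$ is $z^{j_0}$ times an entire function of $z^u$, with $j_0$ as in Proposition \ref{pro:res}. In all other instances of I and II, $A_3=A_4=0$.
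\end{proposition}

\begin{proof}
In case I, write $\beta=u/v$. All the numbers $\kappa_l-j$ lie in $\kappa_0+v^{-1}\mathbb{Z}$, so $\inf_j\delta_j>0$. In case II, let $f$ be the denominator of $\nu$ and apply \eqref{eq:dioph} to
\[
2f(\kappa_l-j)=f(\nu+l)\,\alpha-f(n+2j).
\]
The index $l$ at which $\delta_j$ is attained is $O(j)$, so $\delta_j\ge c'j^{-K}$ for some $c'>0$ and all $j\ge1$. In both cases $\rho=\infty$, and Propositions \ref{pro:radius} and \ref{pro:res} give the assertions.
\end{proof}

This contains Propositions 4.2--4.5 of \cite{LT}. The orders of the entire functions, also noted there, follow from the reflection formula. For large nonresonant indices it gives
\[
|c_l\Gamma(-\kappa_l)|=\frac{\pi|c_l|}{\Gamma(1+\kappa_l)\,|\sin\pi\kappa_l|},\qquad
|e_jG(j)|=\frac{j^{O(1)}}{(j!)^2\,|\sin(\pi(j-\kappa_0)/\beta)|}.
\]
In cases I and II, the bounds on $\delta_j$ show that each sine is at least a fixed negative power of its index in modulus. The logarithms of these two expressions are therefore asymptotic to $-\alpha l\log l$ and $-2j\log j$. Along $\mathcal{R}$ we have $|c_le_j|=j^{O(1)}/(j!)^2$ and $\Psi_{lj}\sim2\log j$. So in these cases $A_1$ has order $1/\alpha$, and each of $A_2,A_3,A_4$ has order $1/2$, provided that the series in question has infinitely many terms. The proviso is needed: $A_2=0$ when $\alpha=\nu=n=1$.

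Finally we prove (D), without assuming that $\nu$ is rational. We use the category argument familiar from the theory of Liouville numbers \cite[Chapter 2]{Oxt}.

\begin{proposition}\label{pro:div}
For every $\nu>0$ and $n\ge1$, there is a dense $G_\delta$ set of $\alpha\in(0,2)$ for which $\mathcal{R}$ is empty and both $A_1(\zeta)$ and $A_2(\zeta)$ diverge at every $\zeta\ne0$.
\end{proposition}

\begin{proof}
Let $U_k$ be the open set of those $\alpha\in(0,2)$ for which $0<|\kappa_l-j|<(j!)^{-3}$ for some $j\ge k$ and some $l$. It contains a punctured neighborhood of every point $(n+2j)/(\nu+l)\in(0,2)$ with $j\ge k$. These points are dense, because for fixed $l$ they form a progression whose first term and step both tend to $0$ as $l\to\infty$. Hence $U_k$ is dense.

Remove from $\bigcap_kU_k$ the countably many points $(n+2j)/(\nu+l)$. By Baire's theorem, what remains is a dense $G_\delta$ set. For $\alpha$ in this set, $\mathcal{R}$ is empty and $(j!)^2\delta_j<1/j!$ for infinitely many $j$. Thus $\rho=0$, and Proposition \ref{pro:radius} applies.
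\end{proof}

\end{document}
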